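\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\I{\mathcal{I}}
\def\Pol{\mathcal{P}}
\def\A{\mathcal{A}}
\def\Gr{\mathcal{G}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Single Cumulative Budget Can Cost a Polynomial Factor\\ in Online and Offline Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether an algorithm for monotone submodular maximization can always be made to respect one cumulative linear budget while losing only a constant factor. This holds for matroids and other standard feasible sets. We show that it fails in general in the value-oracle model. For infinitely many $n$, we construct an explicit down-closed family of subsets of $n$ items with two properties. Without a budget, the ratio $1-\frac1e$ is attainable in polynomial time, both offline and online, with expected regret $\tilde O(n\sqrt T)$ against an oblivious adversary. With one budget and known unit costs, every algorithm limited to $2^{n^\gamma}$ value queries and rounds in total has ratio $O(n^{-\gamma})$, where $\gamma=1/20000$. Overspending by a factor $\sigma$ improves this bound only by the factor $\sigma$. When the family is given by oracles, the same loss occurs for a known, explicit utility, even with a $(1-n^{-\gamma})$-approximation oracle for the unbudgeted problem. Conversely, one stochastic budget never costs more than a factor $2\sqrt n$. The main tool is an inequality showing that, for every monotone submodular function, a random point adds almost nothing to a random Hamming ball of exponentially small measure.
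\end{abstract}

\section{Introduction}

In online submodular maximization \cite{SG08,CHK18}, a learner picks a set $S_t$ from a fixed family $\I$ at each round $t\in[T]$ and then observes a monotone submodular utility $f_t$. Exact maximization is intractable even offline, so the learner fixes a ratio $\alpha$ and tries to keep the $\alpha$-regret
\[
\alpha\max_{S\in\I}\sum_{t=1}^T f_t(S)-\sum_{t=1}^T f_t(S_t)
\]
sub-linear in $T$.

Applications often add a limit on the resources used over the whole horizon. Raut, Sadeghi and Fazel \cite{RSF20} formulate this problem for DR-submodular utilities on a convex domain, with i.i.d.\ linear costs. They modify the algorithm of \cite{CHK18} and measure regret at the same ratio $1-\frac1e$ as without a budget. Indivisible items are handled by rounding a fractional action.

As an example, take their crowdsourcing application, in which a requester pays each arriving worker for a bundle of jobs. Suppose that conflicts and travel times restrict the admissible bundles. Fractional actions may then be impossible to round, but the requester may still own a good algorithm for her particular restrictions. She would like to add the budget to it. This raises a general question:

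\begin{quote}
\emph{If monotone submodular utilities can be approximately maximized over $\I$, does this remain possible, up to a constant factor, once a single linear budget is added?}
\end{quote}

There are good reasons to expect a positive answer. It holds for linear utilities, for learners with exact regret guarantees on Lagrangians, and for the standard constraints of submodular maximization (Section~\ref{related}). Moreover, a cumulative budget is a weak requirement, since it need only hold on average.

In this paper, we show that the answer is negative, and by a polynomial factor. Let $\gamma=1/20000$, a constant that we have not tried to optimize. Utilities are accessed through value queries and are fixed before the game starts. We prove the following.

\begin{itemize}
\item In Section~\ref{construction}, we construct an explicit down-closed family on $n$ items, for infinitely many $n$. In Section~\ref{easy}, we give polynomial-time algorithms for it with ratio $1-\frac1e$, offline and online, when there is no budget (Theorem~\ref{thm:easy}).
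\item In Section~\ref{hard}, we add one budget with known unit costs. An algorithm that uses at most $2^{n^\gamma}$ queries and rounds in total, and spends at most $\sigma\ge1$ times the budget in expectation, has ratio at most $16\sigma n^{-\gamma}$ (Theorem~\ref{thm:hard}). The bound needs no complexity assumption. For $T=1$, it says that one cardinality constraint turns an offline problem with a constant ratio into one that is inapproximable within a polynomial factor.
\item In Section~\ref{reductions}, we consider reductions that access an arbitrary down-closed family through oracles. With at most $2^{n^\gamma}$ calls they suffer the same loss, even if the utility is known and the unbudgeted problem can be solved within $1-n^{-\gamma}$ (Theorem~\ref{thm:bb}). A loss of $2\sqrt n$ is always achievable under one stochastic budget (Theorem~\ref{thm:upper}). The worst-case price of a budget is therefore $n^{\Theta(1)}$.
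\end{itemize}

The construction has two kinds of feasible sets. \emph{Codewords} are small, and finding the best one is hard. \emph{Balls} are large, and there are few enough to enumerate. For every monotone submodular utility, a ball with a few extra items is nearly as good as any codeword outside a short, computable list. This makes the unbudgeted problem easy. However, for certain utilities a ball earns its value through many tiny marginal gains, so all its affordable subsets are nearly worthless. A budget thus forces the learner back to the codewords. Proofs omitted from the main text are in the Appendix.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$. The ground set is $V$, and $n=|V|$. For $p\in\mathbb{R}^V$ and $S\subseteq V$, let $p(S)=\sum_{i\in S}p_i$. For a set function $h$, let $h(X\mid S)=h(S\cup X)-h(S)$. Two strings \emph{agree} in a coordinate if they have the same letter there, and $z_U$ is the restriction of a string $z$ to the coordinates in $U$. A subscript on $\E$ indicates a uniformly random choice.

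\section{Preliminaries}

\subsection{Submodular functions}
\begin{definition}
A \emph{utility} is a function $h:2^V\to\mathbb{R}_+$ that is normalized ($h(\emptyset)=0$), monotone and submodular, the last meaning
\[
h(S)+h(S')\ge h(S\cup S')+h(S\cap S')\qquad\text{for all } S,S'\subseteq V.
\]
\end{definition}
Sums of utilities are utilities, and so are $h(\cdot\mid S)$ and $h(\cdot\cap S)$. Utilities are subadditive and have diminishing returns:
\begin{equation}\label{eq:dr}
h(X\mid S')\le h(X\mid S)\qquad\text{for all }X\text{ and all }S\subseteq S'.
\end{equation}

\subsection{Standard tools}
\textbf{F1} (Hoeffding \cite{H63}). Let $X$ be a sum of $N$ independent $[0,1]$-valued variables, or of $N$ draws without replacement from a list of numbers in $[0,1]$. Each of the events $X\ge\E X+\epsilon N$ and $X\le \E X-\epsilon N$ has probability at most $e^{-2\epsilon^2N}$.

\medskip\noindent
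\textbf{F2} (Hedge \cite[Theorem 2.2]{CL06}). Run Hedge, tuned for horizon $T$, on $N$ experts whose rewards lie in $[0,1]$ and do not depend on Hedge's own draws. For each $\tau\le T$, its expected reward in the first $\tau$ rounds is at least that of any fixed expert minus $\sqrt{T\ln N}$.

\medskip\noindent
\textbf{F3} (Greedy \cite{NWF78,SG08}). For a utility $g$, the greedy algorithm finds a set of at most $\rho$ items with value at least $(1-\frac1e)\max_{|R|\le\rho}g(R)$. Its online version picks sets $R_t$ of at most $\rho$ items in polynomial time. For any fixed sequence of utilities $g_t\le1$, any $\tau\le T$ and any $|R|\le\rho$, it satisfies
\[
\E\sum_{t\le\tau}g_t(R_t)\ge\Big(1-\frac1e\Big)\sum_{t\le\tau}g_t(R)-\rho\sqrt{T\ln n}.
\]
Appendix~\ref{app:greedy} recalls the proof of this form of the bound.

\section{Problem statement}
We study the problem of \cite{RSF20} with indivisible items and a combinatorial domain:
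\begin{equation}\label{prob}
\begin{array}{ll}
\text{maximize}&\sum_{t=1}^Tf_t(S_t)\\[2pt]
\text{subject to}&S_t\in\I\quad\text{for all }t\in[T],\\[2pt]
&\sum_{t=1}^Tp(S_t)\le B_T.
\end{array}
\end{equation}
In round $t$, the learner commits to $S_t\in\I$. It then receives a sample $p_t$ of the cost vector and may query values of $f_t$ on arbitrary sets, feasible or not. We assume the following.

\medskip\noindent
\textbf{A1.} The family $\I\subseteq2^V$ contains all singletons and is \emph{down-closed}: subsets of its members are members.\\
\textbf{A2.} The $f_t$ are utilities with values in $[0,1]$, chosen before the game starts.\\
\textbf{A3.} The vectors $p_t\in[0,1]^V$ are i.i.d.\ with mean $p$.

\medskip
Our lower bounds use the simplest case of A3, in which every item is known to cost $1$.

\subsection{Performance metric}
\begin{definition}
The benchmark, the $\alpha$-regret and the cumulative constraint violation are
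\[
\mathrm{OPT}=\max_{\substack{S\in\I\\ p(S)\le B_T/T}}\sum_{t=1}^Tf_t(S),\qquad
R_T(\alpha)=\alpha\,\mathrm{OPT}-\sum_{t=1}^Tf_t(S_t),\qquad
C_T=\sum_{t=1}^Tp(S_t)-B_T.
\]
In the \emph{unbudgeted} problem, the maximum is over all of $\I$ and $C_T$ is ignored.
\end{definition}

\begin{definition}\label{def:eff}
An \emph{efficient $\alpha$-learner} for a sequence of families uses $\mathrm{poly}(n,T)$ time and queries, and keeps $\E[R_T(\alpha)]$ and $\E[C_T]$ below $\mathrm{poly}(n)\,T^{1-\delta}$ for some constant $\delta>0$. The ratio $\alpha$ may depend on $n$.
\end{definition}
The polynomial dependence on $n$ matters. If regret could be exponential in $n$, a learner would have time to query every set.

\subsection{Related work}\label{related}
Budgets are usually handled through the Lagrangian $f_t-\lambda p$. A learner with sub-linear $1$-regret for such functions can be combined with a dual learner as a black box \cite{ISSS22,CCK22}. For linear utilities the Lagrangian is again linear, so approximation algorithms can also be used as black boxes \cite{KS08}.

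For submodular utilities, the Lagrangian need not be monotone or non-negative, and results have been obtained for one type of domain at a time. An extra budget preserves the ratio $1-\frac1e-\epsilon$ for matroids \cite{CVZ10}. It costs a constant factor for $s$-systems \cite{BV14} and in the framework of contention resolution schemes \cite{CVZ14}. For non-monotone objectives, a single threshold governs down-closed convex sets, matroids and a fixed number of knapsacks \cite{CGLSZ26}. Table~\ref{table} summarizes the monotone case. We know of no earlier down-closed family for which one budget provably costs more than a constant factor.

\begin{table}[t]\centering\small
\begin{tabular}{l|l|l|l|c|c}
Paper&Utility&Domain&Budget&Ratio without&Ratio with\\\hline
\cite{KS08}&linear&subset selection&offline&$\alpha$&$\Omega(\alpha)$\\
\cite{CVZ10}&submodular&matroid&offline&$1-\frac1e$&$1-\frac1e-\epsilon$\\
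\cite{BV14}&submodular&$s$-system&offline&$\frac1{s+1}$&$\frac1{s+3}-\epsilon$\\
\cite{RSF20}&DR-submodular&convex set&cumulative&$1-\frac1e$&$1-\frac1e$\\
This paper&submodular&explicit down-closed&either&$1-\frac1e$&$O(n^{-\gamma})$
\end{tabular}
\caption{The effect of one linear budget. The first four rows give the guarantees stated in the cited papers. The last entry is an impossibility result in the value-oracle model.}\label{table}
\end{table}

\section{The Balls-and-Codewords (BC) family}
We define the family in Section~\ref{construction} and analyze it without and with a budget in Sections~\ref{easy} and~\ref{hard}. Section~\ref{reductions} treats reductions for arbitrary families.

\subsection{Construction}\label{construction}
The only free parameter is the \emph{gap} $G$, a power of two with $G\ge2^{12}$. Set
\[
\ell=100\log_2G,\qquad d=64\ell,\qquad q=8^{2\ell}=G^{600},\qquad m=\frac q{64},\qquad \rho=\frac mG .
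\]
Let $\Sigma$ be an alphabet of $8$ letters. Let $\F$ be the field with $q$ elements, and let $\omega$ generate its multiplicative group. We identify $\F$ with $\Sigma^{2\ell}$, and hence $\F^{32}$ with $\Sigma^d$. The ground set is
\[
V=[m]\times\Sigma^d,\qquad n=mq^{32}=\frac{G^{19800}}{64}.
\]
In particular, $G\ge n^\gamma$.

\paragraph{Balls.} For $z\in\Sigma^d$, let $K_z=[m]\times\{z\}$. For $c\in\Sigma^d$, the ball with center $c$ is
\[
D_c=\bigcup\{K_z:\ z\text{ agrees with }c\text{ in at least }d/4\text{ coordinates}\}.
\]
A typical $z$ agrees with $c$ in only $d/8$ coordinates, so a ball contains an $e^{-\Omega(d)}$ fraction of $V$.

\paragraph{Codewords.} Let $\Pol$ be the set of the $q^G$ polynomials over $\F$ of degree less than $G$. For $u\in\Pol$, let
\[
C_u=\Big\{\Big(j,\big(u(\omega^{32j}),u(\omega^{32j+1}),\dots,u(\omega^{32j+31})\big)\Big):\ j\in[m]\Big\}.
\]
This is the graph of a folded Reed--Solomon codeword \cite{GR08}. All $32m$ evaluation points are distinct, so
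\begin{equation}\label{eq:design}
|C_u|=m,\qquad |C_u\cap C_{u'}|<G\quad\text{for }u\ne u'.
\end{equation}
Since $G\ge64$, the symbols of a uniformly random $u$ at any two positions $j\ne j'$ are independent and uniform in $\Sigma^d$.

\begin{definition}
Let $\I_0=\{S\subseteq V:\ |S\setminus D_c|\le\rho\text{ for some }c\in\Sigma^d\}$. The BC family is
\[
\I_{\mathrm{BC}}=\I_0\cup\{S\subseteq V:\ S\subseteq C_u\text{ for some }u\in\Pol\}.
\]
\end{definition}
This family satisfies A1. Membership can be tested in $\mathrm{poly}(n)$ time by trying all centers and solving one linear system for $u$.

The following lemma underlies the whole construction. Its proof uses the coordinate-swapping device with which Alon, Moitra and Sudakov \cite{AMS12} decompose nearly complete graphs into large induced matchings.

\begin{lemma}\label{lem:ball}
Every utility $h$ on $V$ satisfies
\[
\E_{z,c}\,h(K_z\mid D_c)\le\frac{\E_c\,h(D_c)}{e^{d/8}-1},
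\]
where $z$ and $c$ are independent and uniform in $\Sigma^d$.
\end{lemma}
\begin{proof}
Let $w^1,\dots,w^b$ be a maximal collection of strings in $\{0,1\}^d$ with pairwise Hamming distances at least $d/4$. By maximality, every binary string is at distance less than $d/4$ from one of them. By F1, each $w^i$ covers at most an $e^{-d/8}$ fraction of the strings in this way. Hence $b\ge e^{d/8}$.

Obtain $(z^i,c^i)$ from $(z,c)$ by exchanging the letters of $z$ and $c$ in every coordinate where $w^i$ equals $1$. Each pair $(z^i,c^i)$ has the same distribution as $(z,c)$. The strings $z^i$ and $c^j$ agree wherever $w^i$ and $w^j$ differ. Therefore
\[
K_{z^i}\subseteq D_{c^j}\qquad\text{whenever }i\ne j.
\]
By \eqref{eq:dr}, telescoping and monotonicity,
\[
\sum_{i=1}^{b-1}h(K_{z^i}\mid D_{c^i})
\le\sum_{i=1}^{b-1}h\big(K_{z^i}\mid K_{z^1}\cup\dots\cup K_{z^{i-1}}\big)
=h\big(K_{z^1}\cup\dots\cup K_{z^{b-1}}\big)\le h(D_{c^b}).
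\]
Taking expectations gives the claim.
\end{proof}

\subsection{Performance analysis without a budget}\label{easy}
For a utility $h$, define its \emph{heavy set} and its \emph{list} by
\[
H(h)=\bigcup\Big\{K_z:\ \E_c\,h(K_z\mid D_c)>\frac{\E_c\,h(D_c)}{Gm}\Big\},\qquad
L(h)=\{u\in\Pol:\ |C_u\cap H(h)|\ge\rho\}.
\]
Both are empty when $h=0$. Lemma~\ref{lem:ball} makes the heavy set small. The next lemma, an instance of the list recovery method of Guruswami and Rudra \cite{GR08}, then makes the list short.

\begin{lemma}\label{lem:list}
If $H\subseteq V$ and $|H|\le n/G^{100}$, then at most $n$ polynomials $u\in\Pol$ satisfy $|C_u\cap H|\ge\rho$. They can be found deterministically in $\mathrm{poly}(n)$ time.
\end{lemma}

\begin{lemma}\label{lem:structure}
For every utility $h$, the list $L(h)$ has at most $n$ members and can be computed with $\mathrm{poly}(n)$ time and value queries. For each $u\notin L(h)$, there are a center $c$ and a set $R$ with $|R|\le\rho$ such that
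\begin{equation}\label{eq:dom}
h(C_u)\le h(D_c\cup R)+\frac{h(D_c)}G .
\end{equation}
\end{lemma}
\begin{proof}
Let $v=\E_c\,h(D_c)$. If $v=0$, Lemma~\ref{lem:ball} gives $H(h)=\emptyset$. Otherwise, Lemma~\ref{lem:ball} and Markov's inequality give
\[
\frac{|H(h)|}n\le\frac{Gm}{e^{d/8}-1}\le G^{-100},
\]
because $Gm\le G^{601}$ and $e^{d/8}\ge2^{8\ell}=G^{800}$. The heavy set can be computed exactly with $O(n^2)$ queries, so Lemma~\ref{lem:list} yields the first claim.

For $u\notin L(h)$, take $R=C_u\cap H(h)$. For every $c$, monotonicity, subadditivity and \eqref{eq:dr} give
\[
h(C_u)\le h(D_c\cup R)+\sum_{(j,z)\in C_u\setminus H(h)}h(K_z\mid D_c).
\]
The sum has at most $m$ terms, each with mean at most $v/(Gm)$ over $c$. Thus \eqref{eq:dom} holds on average over $c$, and hence for some $c$.
\end{proof}

In the online problem, the final list is not known in advance. Algorithm~\ref{alg} therefore competes with strategies that use a ball until a codeword first appears on a list, and use that codeword afterwards.

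\begin{algorithm}[t]
\caption{Unbudgeted learner for the BC family}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the gap $G$ and the horizon $T$.
\STATE For each $c\in\Sigma^d$, start a copy $\Gr_c$ of online greedy that picks at most $\rho$ items.
\STATE Start Hedge on the experts $(c,\tau,i)\in\Sigma^d\times[T]\times[n]$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Let $R_{c,t}$ be the set picked by $\Gr_c$.
\STATE If $t\le\tau$, expert $(c,\tau,i)$ proposes $D_c\cup R_{c,t}$.
\STATE If $t>\tau$, it proposes $C_u$ for the $i$-th member $u$ of $L_\tau$, or $\emptyset$ if there is none.
\STATE Play the proposal of the expert drawn by Hedge, and observe $f_t$.
\STATE Reward each expert with the $f_t$-value of its proposal, and pass $f_t(\cdot\mid D_c)$ to each $\Gr_c$.
\STATE Compute $L_t=L(f_1+\dots+f_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:easy}
\textbf{(Ratio $1-\frac1e$ without a budget)} Over $\I_{\mathrm{BC}}$, every utility can be maximized within a factor $1-\frac1e$ in deterministic polynomial time. Under A2 and without a budget, Algorithm~\ref{alg} runs in $\mathrm{poly}(n,T)$ time and satisfies
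\[
\E\big[R_T(1-\tfrac1e)\big]\le n\sqrt{T\ln(nT)}.
\]
\end{theorem}
\begin{proof}
Write $\alpha=1-\frac1e$. Since $1-\alpha\ge\alpha/G$, all $h$, $c$ and $R$ satisfy
\begin{equation}\label{eq:slack}
h(D_c)+\alpha\,h(R\mid D_c)\ge\alpha\Big(h(D_c\cup R)+\frac{h(D_c)}G\Big).
\end{equation}

\emph{Offline.} Extend each ball by $\rho$ greedy steps. Return the best set among these extensions and the codewords on $L(h)$. By F3 and \eqref{eq:slack}, the best extension has at least $\alpha$ times the value of any member of $\I_0$. By \eqref{eq:dom}, the same holds against any unlisted codeword. Listed codewords are examined directly.

\emph{Online.} Let $h_\tau=f_1+\dots+f_\tau$, with $h_0=0$, and let $\Delta=\rho\sqrt{T\ln n}$. By F3 and \eqref{eq:slack}, for all $c$, all $\tau\le T$ and all $|R|\le\rho$,
\begin{equation}\label{eq:prefix}
\E\sum_{t\le\tau}f_t(D_c\cup R_{c,t})\ge\alpha\Big(h_\tau(D_c\cup R)+\frac{h_\tau(D_c)}G\Big)-\Delta .
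\end{equation}
By monotonicity, $\mathrm{OPT}$ is attained by some $D_c\cup R$ with $|R|\le\rho$, or by some $C_u$. We claim that some expert has expected reward at least $\alpha\,\mathrm{OPT}-\Delta-1$.

If the optimum is $D_c\cup R$, the expert $(c,T,1)$ qualifies by \eqref{eq:prefix}. If it is $C_u$ with $u\notin L_T$, take $c$ and $R$ from Lemma~\ref{lem:structure} for $h_T$, and use the expert $(c,T,1)$ again.

Otherwise, let $\tau\ge1$ be the first round with $u\in L_\tau$, and let $u$ be the $i$-th member of that list. The lists depend only on the utilities, so $\tau$ and $i$ are not random. Since $u\notin L(h_{\tau-1})$, Lemma~\ref{lem:structure} supplies $c$ and $R$ for $h_{\tau-1}$. By \eqref{eq:prefix}, the expected reward of the expert $(c,\tau,i)$ is at least
\[
\alpha\,h_{\tau-1}(C_u)-\Delta+\sum_{t>\tau}f_t(C_u)\ge\alpha\,\mathrm{OPT}-\Delta-1 .
\]
This proves the claim.

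There are at most $n^2T$ experts. By F2, the expected regret is at most $\Delta+1+\sqrt{T\ln(n^2T)}$, which is at most $n\sqrt{T\ln(nT)}$.
\end{proof}

\subsection{Performance analysis with a budget}\label{hard}
We need utilities for which one hidden codeword is valuable, while all other codewords and all small subsets of balls are not. We begin with the codewords, using a variant of the matroid rank functions of Balcan and Harvey \cite{BH18}. Set
\[
k=8^\ell=G^{300},\qquad\kappa=\frac mk=\frac{G^{300}}{64},\qquad\phi(j)=\frac\kappa G\,j-G\binom j2 .
\]
For $J\subseteq\Pol$, let $C(J)=\bigcup_{u\in J}C_u$. For $\A\subseteq\Pol$, define
\begin{equation}\label{eq:psi}
\psi_\A(S)=\min\Big\{\kappa,\ \min_{J\subseteq\A,\ |J|\le4G}\big(\phi(|J|)+|S\setminus C(J)|\big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\psi_\A$ is a utility, and $\psi_\A(S)\le\min\{\kappa,|S|\}$. For $S\subseteq C_u$, we have $\psi_\A(S)\le\kappa/G$ if $u\in\A$, and $\psi_\A(S)=\min\{\kappa,|S|\}$ if $u\notin\A$.
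\end{lemma}

Next we deal with the balls. Each set $U\subseteq[d]$ of $\ell$ coordinates splits $V$ into $k$ \emph{cells} $V_{U,y}=\{(j,z):z_U=y\}$, one for each $y\in\Sigma^U$. Define
\begin{equation}\label{eq:f}
f_\A(S)=\frac1m\,\E_U\sum_{y\in\Sigma^U}\psi_\A(S\cap V_{U,y}).
\end{equation}
This is a utility. Since $k\kappa=m$, it satisfies $f_\A(S)\le\min\{1,|S|/m\}$. A set of $m$ items has high value only if it spreads over many cells. A typical codeword does so, whereas the items of a ball crowd into a small fraction of the cells.

\begin{lemma}\label{lem:f}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $\A$ and every $S\in\I_0$, we have $f_\A(S)\le\frac1G\big(2+\frac{|S|}m\big)$.
\item[(b)] If $u\in\A$, then $f_\A(C_u)\le\frac1G$.
\item[(c)] At least half of all $u\in\Pol$ are \emph{spread}, meaning that $f_\A(C_u)\ge\frac12$ for every $\A$ with $u\notin\A$.
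\item[(d)] For each $S\subseteq V$, at most $n$ polynomials $u$ satisfy $f_{\Pol\setminus\{u\}}(S)\ne f_\Pol(S)$.
\end{enumerate}
\end{lemma}

We can now prove the lower bound.

\begin{theorem}\label{thm:hard}
\textbf{(Polynomial loss with one budget)} Consider $\I_{\mathrm{BC}}$ with known unit costs and $B_T=mT$, and let $\sigma\ge1$. Let a randomized algorithm make at most $N$ value queries in total, where $N+T\le2^G$. Suppose that $\E\sum_t|S_t|\le\sigma B_T$ on every input satisfying A2. Then there is an input with $f_1=\dots=f_T$ on which
\begin{equation}\label{eq:main}
\mathrm{OPT}\ge\frac T2\qquad\text{and}\qquad\E\sum_{t=1}^Tf_t(S_t)\le\frac{8\sigma T}G .
\end{equation}
In particular, every efficient $\alpha$-learner has $\alpha\le34/G\le34n^{-\gamma}$ for all large $G$.
\end{theorem}
\begin{proof}
As a reference, run the algorithm with $f_t=f_\Pol$ in every round. By Lemma~\ref{lem:f}(a) and (b), every $S\in\I_{\mathrm{BC}}$ satisfies $f_\Pol(S)\le(2+|S|/m)/G$. The expected reward of the reference run is thus at most $(2+\sigma)T/G$.

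Fix the algorithm's random bits. Call $u$ \emph{exposed} if $f_{\Pol\setminus\{u\}}$ and $f_\Pol$ differ on some set that the reference run queries or plays. By Lemma~\ref{lem:f}(d), the fraction of exposed polynomials is at most
\begin{equation}\label{eq:exposed}
\frac{n2^G}{q^G}\le\frac{2^G}{q^{G-33}}\le\frac1G .
\end{equation}
If $u$ is not exposed, then by induction on the queries the run on $f_{\Pol\setminus\{u\}}$ coincides with the reference run, and it earns the same reward. If $u$ is exposed, the reward is at most $T$.

Averaged over the random bits and a uniform $u$, the reward on $f_{\Pol\setminus\{u\}}$ is therefore at most $(3+\sigma)T/G\le4\sigma T/G$. Rewards are non-negative and at least half of the polynomials are spread. So some spread $u$ gives expected reward at most $8\sigma T/G$. The set $C_u$ is feasible and costs exactly $m=B_T/T$, which gives $\mathrm{OPT}\ge T/2$.

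For an efficient $\alpha$-learner, choose $T=\mathrm{poly}(n)$ so large that both bounds in Definition~\ref{def:eff} are at most $T/G$. We may then take $\sigma=2$, and $N+T\le2^G$ holds for large $G$. By \eqref{eq:main}, $\alpha T/2\le16T/G+T/G$.
\end{proof}

The case $T=1$, $\sigma=1$ is the offline problem $\max\{f(S):S\in\I_{\mathrm{BC}},\ |S|\le m\}$. No algorithm with fewer than $2^G$ queries approximates it within a ratio above $16/G$.

\paragraph{Remark (divisible items).} Theorems~\ref{thm:easy} and~\ref{thm:hard} also hold for normalized monotone DR-submodular functions, accessed by value queries, on the non-convex domain $\{x\in[0,1]^V:\mathrm{supp}(x)\in\I_{\mathrm{BC}}\}$. For Theorem~\ref{thm:easy}, play indicator vectors. For Theorem~\ref{thm:hard}, replace each cardinality $|S\cap X|$ by $\sum_{i\in X}x_i$. The proofs of Lemmas~\ref{lem:psi} and~\ref{lem:f} then apply item by item, with coordinate-wise maxima and minima in place of unions and intersections. The resulting functions are submodular and concave, hence DR-submodular. They are not differentiable.

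\subsection{Reductions for arbitrary families}\label{reductions}
A natural way to add a budget is to give the unbudgeted algorithm a surrogate utility that approximates the value of the best affordable subset. It is known that this value need not be submodular \cite{BKMS16}. Our lemmas show that it can be polynomially far from every utility. The example is $f_\emptyset$, which is a scaled average of partition matroid rank functions and can be evaluated in $\mathrm{poly}(n)$ time.

\begin{corollary}\label{cor}
Let $\bar f(S)=\max\{f_\emptyset(R):R\subseteq S,\ |R|\le m\}$. For every utility $h\le\bar f$, some set $S$ has $\bar f(S)\ge\frac12$ and $h(S)\le\frac4G$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:f}(a), $h\le3/G$ on $\I_0$. Since $q^G/2>n$, some spread $u$ lies outside $L(h)$. Take $S=C_u$ and apply \eqref{eq:dom}.
\end{proof}

Adaptive use of many surrogates does not help either. A \emph{reduction} is a randomized algorithm for \eqref{prob} that knows the utilities and the costs but does not know $\I$. It may ask whether a set belongs to $\I$. It may also submit any utility $h$, specified by its full table of values, to a \emph{$\beta$-approximation oracle}, which returns some $S\in\I$ with $h(S)\ge\beta\max_{\I}h$. Its running time is unrestricted, and it must always play members of $\I$.

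\begin{theorem}\label{thm:bb}
\textbf{(No black-box reduction)} Let $f_t=f_\emptyset$ for all $t$, with unit costs and $B_T=mT$, and let $\sigma\ge1$. Suppose that a reduction makes at most $2^G$ oracle calls in total. Suppose also that it satisfies $\E\sum_t|S_t|\le\sigma B_T$ for every family obeying A1 and every $(1-\frac1G)$-approximation oracle. Then \eqref{eq:main} holds for some such family and oracle.
\end{theorem}
\begin{proof}
For each utility $h$, fix a maximizer $M(h)$ of $h$ over $\I_0$. The reference instance is $\I_0$ with the oracle $M$. By Lemma~\ref{lem:f}(a), its expected reward is at most $(2+\sigma)T/G$.

For $u\in\Pol$, consider the family $\I_0\cup2^{C_u}$. Let its oracle return $M(h)$ if $u\notin L(h)$, and an exact maximizer otherwise. In the first case, \eqref{eq:dom} gives $h(C_u)\le(1+\frac1G)h(M(h))$. So this is a $(1-\frac1G)$-approximation oracle.

A call with utility $h$ distinguishes this instance from the reference only if $u\in L(h)$, which holds for at most $n$ polynomials. A membership query $S$ does so only if $S\notin\I_0$ and $S\subseteq C_u$. Then $|S|>\rho\ge G$, so at most one $u$ qualifies by \eqref{eq:design}. Hence \eqref{eq:exposed} again bounds the fraction of polynomials whose run differs from the reference run. Averaging over spread $u$, as in Theorem~\ref{thm:hard}, completes the proof.
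\end{proof}

On the positive side, a simple reduction shows that the loss is never worse than polynomial, even when the costs are unknown and stochastic.

\begin{theorem}\label{thm:upper}
\textbf{(A general upper bound on the loss)} Assume A1--A3, and let $0<\alpha\le1$. Suppose that an algorithm for the unbudgeted problem satisfies $\E[R_T(\alpha)]\le\Gamma(T)$, where $\Gamma\ge0$ is non-decreasing. Using it as a black box, with polynomial overhead, one can guarantee for every $B_T\ge0$ that
\[
\E\Big[R_T\Big(\frac\alpha{2\sqrt n}\Big)\Big]\le\Gamma(T)+O\big(T^{2/3}+\sqrt{T\ln n}\big),\qquad
\E[C_T]\le O\big(nT^{2/3}\sqrt{\ln(2nT)}\big).
\]
\end{theorem}

\subsection{Relation with previous results}
\begin{itemize}
\item Raut, Sadeghi and Fazel \cite{RSF20} add a budget by changing the internal updates of a particular algorithm on a convex domain. Theorems~\ref{thm:easy} and~\ref{thm:hard} show that some property of the domain is indispensable for results of this kind. The mere existence of an efficient $(1-\frac1e)$-learner is not enough. Our proofs do not use their results.
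\item The reductions of \cite{ISSS22,CCK22,KS08} require a subroutine for the Lagrangian. Theorem~\ref{thm:bb} shows that a nearly exact subroutine for all monotone submodular functions is no substitute. Hiding a feasible set behind an approximation oracle has a precedent in mechanism design \cite{CIL12}.
\item Bodek and Feldman \cite{BF22} and Qi \cite{Q22} prove hardness results for maximizing a submodular function plus a linear one. For monotone functions without other constraints, \cite{BF22} shows that keeping the full linear term limits the coefficient of the submodular term to the constant $1-\frac1e$. The polynomial loss here comes from the interaction between the budget and the family.
\item Three ingredients are borrowed: the swapping construction \cite{AMS12}, folded Reed--Solomon codes with their decoder \cite{GR08}, and rank functions that are small on chosen members of a design \cite{BH18}. To our knowledge, Lemma~\ref{lem:ball} and the resulting separations are new.
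\end{itemize}

\section{Conclusion and future work}
We showed that one cumulative budget can reduce the efficiently attainable ratio for monotone submodular maximization from $1-\frac1e$ to $n^{-\Omega(1)}$ in the value-oracle model. This happens on an explicit down-closed family with known unit costs. Several questions remain open. First, the worst-case exponent lies between $1/20000$ and $1/2$. Our separation is asymptotic and appears only for very large $n$, so we report no experiments. Second, Theorem~\ref{thm:hard} bounds queries, and we do not prove a corresponding computational hardness result for succinctly described utilities. Finally, the BC family was built for this purpose, and we do not know whether a classical combinatorial constraint shows a super-constant loss.

\begin{thebibliography}{99}\small
\bibitem{AMS12} N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{STOC}, 2012.
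\bibitem{BV14} A. Badanidiyuru and J. Vondr\'ak. Fast algorithms for maximizing submodular functions. \emph{SODA}, 2014.
\bibitem{BH18} M.-F. Balcan and N. Harvey. Submodular functions: learnability, structure, and optimization. \emph{SIAM J. Comput.}, 2018.
\bibitem{BKMS16} E. Balkanski, A. Krause, B. Mirzasoleiman and Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. \emph{ICML}, 2016.
\bibitem{B70} E. Berlekamp. Factoring polynomials over large finite fields. \emph{Math. Comp.}, 1970.
\bibitem{BF22} K. Bodek and M. Feldman. Maximizing sums of non-monotone submodular and linear functions: understanding the unconstrained case. arXiv:2204.03412.
\bibitem{CCK22} M. Castiglioni, A. Celli and C. Kroer. Online learning with knapsacks: the best of both worlds. \emph{ICML}, 2022.
\bibitem{CL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
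\bibitem{CIL12} S. Chawla, N. Immorlica and B. Lucier. On the limits of black-box reductions in mechanism design. \emph{STOC}, 2012.
\bibitem{CVZ10} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.
\bibitem{CVZ14} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.}, 2014.
\bibitem{CHK18} L. Chen, H. Hassani and A. Karbasi. Online continuous submodular maximization. \emph{AISTATS}, 2018.
\bibitem{CGLSZ26} S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{GR08} V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. \emph{IEEE Trans. Inf. Theory}, 2008.
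\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{ISSS22} N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 2022.
\bibitem{KS08} A. Kulik and H. Shachnai. On Lagrangian relaxation and subset selection problems. \emph{WAOA}, 2008.
\bibitem{NWF78} G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 1978.
\bibitem{Q22} B. Qi. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874.
\bibitem{RSF20} P. Raut, O. Sadeghi and M. Fazel. Online DR-submodular maximization with stochastic cumulative constraints. arXiv:2005.14708.
\bibitem{SG08} M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. \emph{NIPS}, 2008.
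\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:list}}
We follow the method of \cite{GR08}. Let $a=\rho/2$ and $s=\rho/(64G)=q/(2^{12}G^2)$. These are integers with $a<q-1$ and $q/G^3\le s\le q$.

\paragraph{Interpolation.} Consider polynomials $\Phi(X,Y_0,\dots,Y_{31})$ over $\F$ with degree less than $a$ in $X$ and less than $s$ in each $Y_i$. They have $as^{32}\le n$ coefficients, and
\[
as^{32}\ge\frac m{2G}\cdot\frac{q^{32}}{G^{96}}=\frac n{2G^{97}}>|H|.
\]
By solving a homogeneous linear system, we find a non-zero such $\Phi$ with $\Phi(\omega^{32j},z)=0$ for all $(j,z)\in H$.

Suppose that $|C_u\cap H|\ge\rho$. The polynomial
\[
\Phi\big(X,u(X),u(\omega X),\dots,u(\omega^{31}X)\big)
\]
has degree less than $a+32sG=\rho$ and vanishes at $\rho$ distinct points $\omega^{32j}$. It is therefore zero.

\paragraph{Root finding.} Let $\xi$ be a root of $X^{q-1}-\omega$ in an extension of $\F$. Then $\xi^{q^i}=\omega^i\xi$, so $\xi$ has $q-1$ distinct conjugates over $\F$. Hence $X^{q-1}-\omega$ is irreducible, and no non-zero polynomial over $\F$ of smaller degree vanishes at $\xi$.

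Since $u(\omega^i\xi)=u(\xi)^{q^i}$, the element $u(\xi)$ is a root of
\[
\Psi(Y)=\Phi\big(\xi,Y,Y^q,\dots,Y^{q^{31}}\big)\in\F(\xi)[Y].
\]
Because $s\le q$, distinct monomials in $Y_0,\dots,Y_{31}$ become distinct powers of $Y$. Because $a<q-1$, their non-zero coefficients in $\F[X]$ remain non-zero at $\xi$. Thus $\Psi\ne0$, and its degree is less than $q^{32}\le n$. The map $u\mapsto u(\xi)$ is injective on $\Pol$, so at most $n$ polynomials $u$ qualify.

In characteristic two, all roots of $\Psi$ can be found deterministically in time polynomial in $\deg\Psi$ and $\log|\F(\xi)|=(q-1)\log q$ \cite{B70}. We express each root in the basis $1,\xi,\dots,\xi^{q-2}$. We keep the corresponding polynomial $u$ if its degree is less than $G$ and $|C_u\cap H|\ge\rho$. \qed

\section{Proof of Lemma~\ref{lem:psi}}
Since $\kappa/G\ge4G^2$, for $0\le j\le4G$ we have
\begin{equation}\label{eq:phi}
\phi(j)\ge j\Big(\frac\kappa G-2G^2\Big)\ge\frac{\kappa j}{2G}\ge Gj .
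\end{equation}
So $\psi_\A$ is non-negative. It is a minimum of monotone functions and hence monotone. The choice $J=\emptyset$ gives $\psi_\A(S)\le\min\{\kappa,|S|\}$, and in particular $\psi_\A(\emptyset)=0$.

\paragraph{Submodularity.} Fix $S$ and $S'$. If $\psi_\A(S)=\kappa$, then $\psi_\A(S\cup S')\le\psi_\A(S)$ and $\psi_\A(S\cap S')\le\psi_\A(S')$, which is enough. The case $\psi_\A(S')=\kappa$ is symmetric.

Otherwise, let $J$ and $J'$ attain the inner minimum in \eqref{eq:psi} for $S$ and $S'$. By \eqref{eq:phi}, both have fewer than $2G$ members. Hence $J\cup J'$ and $J\cap J'$ are admissible in \eqref{eq:psi}. Put $\Lambda=G\,|J\setminus J'|\,|J'\setminus J|$. Counting pairs gives
\begin{equation}\label{eq:pairs}
\phi(|J\cup J'|)+\phi(|J\cap J'|)=\phi(|J|)+\phi(|J'|)-\Lambda .
\end{equation}
We claim that
\begin{equation}\label{eq:count}
|(S\cup S')\setminus C(J\cup J')|+|(S\cap S')\setminus C(J\cap J')|\le|S\setminus C(J)|+|S'\setminus C(J')|+\Lambda .
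\end{equation}
We compare the contribution of each item to the two sides.
\begin{itemize}
\item An item in neither $C(J)$ nor $C(J')$ contributes equally to both sides.
\item An item in $C(J)\setminus C(J')$ can contribute only to the second term on the left. If it does, it also lies in $S'\setminus C(J')$. The case $C(J')\setminus C(J)$ is symmetric.
\item An item in $C(J)\cap C(J')$ can contribute only to the second term on the left. If it does, it lies in $C(J\setminus J')\cap C(J'\setminus J)$. By \eqref{eq:design}, there are at most $\Lambda$ such items.
\end{itemize}
This proves \eqref{eq:count}. Adding \eqref{eq:pairs} gives $\psi_\A(S\cup S')+\psi_\A(S\cap S')\le\psi_\A(S)+\psi_\A(S')$.

\paragraph{Subsets of codewords.} Let $S\subseteq C_u$. If $u\in\A$, the choice $J=\{u\}$ gives $\psi_\A(S)\le\phi(1)=\kappa/G$. If $u\notin\A$, then \eqref{eq:design} and \eqref{eq:phi} give $|S\cap C(J)|\le G|J|\le\phi(|J|)$ for every admissible $J$. The inner minimum then equals $|S|$. \qed

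\section{Proof of Lemma~\ref{lem:f}}
\paragraph{(a)} Choose $c$ with $|S\setminus D_c|\le\rho$. Call a cell $V_{U,y}$ \emph{central} if $y$ agrees with $c_U$ in at least $3\ell/16$ coordinates. Note that $e^{-\ell/128}\le1/G$, because $100>128\ln2$.

For fixed $U$, a uniform $y$ agrees with $c_U$ in $\ell/8$ coordinates on average. By F1 with $\epsilon=1/16$, at most $k/G$ cells are central.

For a fixed item $(j,z)\in D_c$ and a uniform $U$, the strings $z_U$ and $c_U$ agree in at least $\ell/4$ coordinates on average. By F1 for sampling without replacement, the item lies in a non-central cell with probability at most $1/G$.

We bound $\psi_\A$ by $\kappa$ on central cells and by the number of items on all other cells. This gives
\[
f_\A(S\cap D_c)\le\frac1m\Big(\frac kG\,\kappa+\frac{|S|}G\Big)=\frac1G\Big(1+\frac{|S|}m\Big).
\]
Also $f_\A(S\setminus D_c)\le\rho/m=1/G$. Subadditivity gives the claim.

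\paragraph{(b)} By Lemma~\ref{lem:psi}, each of the $k$ cells contributes at most $\kappa/G$ to the sum in \eqref{eq:f}, and $k\kappa=m$.

\paragraph{(c)} By Lemma~\ref{lem:psi}, $f_\A(C_u)=f_\emptyset(C_u)$ whenever $u\notin\A$. Fix a cell, let $u$ be uniform, and put $X=|C_u\cap V_{U,y}|$. This is a sum of $m$ pairwise independent indicators with mean $1/k$. So $\E X=\kappa$ and $\mathrm{Var}\,X\le\kappa$, and
\[
\E\min\{\kappa,X\}\ge\kappa-\E|X-\kappa|\ge\kappa-\sqrt\kappa\ge\tfrac34\kappa .
\]
Thus the non-negative variable $1-f_\emptyset(C_u)$ has mean at most $\frac14$. By Markov's inequality, it exceeds $\frac12$ with probability at most $\frac12$.

\paragraph{(d)} For each cell, fix a set $J$ attaining the inner minimum in $\psi_\Pol(S\cap V_{U,y})$. Removing a polynomial $u\notin J$ from $\Pol$ leaves this value unchanged. Over all $U$, there are at most $2^dk=G^{6700}$ cells. Hence at most $4G^{6701}\le n$ polynomials belong to one of the chosen sets. \qed

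\section{Proof of Theorem~\ref{thm:upper}}
Let $b=B_T/T$. Play $\emptyset$ in the first $T_0=\lceil T^{2/3}\rceil$ rounds, and let $\hat p$ be the average of the cost vectors observed in them. Set
\[
\eta=\sqrt{\ln(2nT)/T_0},\qquad\tilde p_i=\max\{\hat p_i-\eta,0\}.
\]
By F1 and a union bound, with probability at least $1-1/T$ we have
\begin{equation}\label{eq:est}
p_i-2\eta\le\tilde p_i\le p_i\qquad\text{for all }i\in V.
\end{equation}

Let $V_1=\{i:\tilde p_i\le b/\sqrt n\}$ and $V_2=\{i:b/\sqrt n<\tilde p_i\le b\}$. In the remaining rounds, run the given algorithm on the utilities $f_t(\cdot\cap V_1)$, and run Hedge on the singletons of $V_2$. In each round, play
\begin{itemize}
\item the given algorithm's set intersected with $V_1$, with probability $\frac1{2\sqrt n}$;
\item Hedge's singleton (or $\emptyset$ if $V_2$ is empty), with probability $\frac12$;
\item the empty set otherwise.
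\end{itemize}
All these sets are feasible by A1.

\paragraph{Violation.} Since $\tilde p(V_1)\le b\sqrt n$, the expected $\tilde p$-cost of a round is at most $b$. By \eqref{eq:est}, $\E[C_T]\le2\eta nT+n$.

\paragraph{Regret.} Condition on a value of $\hat p$ for which \eqref{eq:est} holds, and let $S^*$ attain $\mathrm{OPT}$. Then $\tilde p(S^*)\le b$, so $S^*\subseteq V_1\cup V_2$ and $|S^*\cap V_2|\le\sqrt n$. Let $h=\sum_{t>T_0}f_t$. If $S^*\cap V_2$ is non-empty, subadditivity shows that one of its singletons has $h$-value at least $h(S^*\cap V_2)/\sqrt n$. The expected reward is therefore at least
\[
\frac{\alpha\,h(S^*\cap V_1)+h(S^*\cap V_2)}{2\sqrt n}-\Gamma(T)-\sqrt{T\ln n}
\ \ge\ \frac\alpha{2\sqrt n}\,\mathrm{OPT}-T_0-\Gamma(T)-\sqrt{T\ln n}.
\]
The failure of \eqref{eq:est} adds at most $1$ to the expected regret. \qed

\section{Proof of the online bound in F3}\label{app:greedy}
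This is the argument of Streeter and Golovin \cite{SG08}. Run $\rho$ independent copies of Hedge over the items. Let $R_t^i$ be the set of items drawn by the first $i$ copies in round $t$, and play $R_t=R_t^\rho$. Copy $i$ rewards item $x$ with $g_t(\{x\}\mid R_t^{i-1})$, which does not depend on its own draws.

Fix $\tau$ and $R$, and put $v=\sum_{t\le\tau}g_t(R)$ and $a_i=\E\sum_{t\le\tau}g_t(R_t^i)$. We have
\[
\sum_{x\in R}g_t(\{x\}\mid R_t^{i-1})\ge g_t(R)-g_t(R_t^{i-1}).
\]
So some item has expected total reward at least $(v-a_{i-1})/\rho$ for copy $i$. By F2,
\[
v-a_i\le\Big(1-\frac1\rho\Big)(v-a_{i-1})+\sqrt{T\ln n}.
\]
Iterating from $a_0=0$ gives $v-a_\rho\le v/e+\rho\sqrt{T\ln n}$. \qed

\end{document}
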